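# A Stein phenomenon for two-sample multiple testing

Claude

*Autonomous unpublished manuscript*

**Summary.** Two-sample multiple testing usually eliminates the unknown baseline of each feature by passing to a contrast. We determine when this step is inadmissible. The features are independent, the effects are random with a known distribution, and the baselines are arbitrary unknown constants. Under smoothness and moment conditions we find the exact number of features from which the optimal contrast-based procedure can be beaten at every baseline vector, with fewer expected false positives and more expected true positives. In the Gaussian model of Cai, Sun and Wang with bounded or normal effects, this number is 3, 4 or 5. For location-invariant tests with unknown feature-specific variances and bounded symmetric standardized effects, it is 4. With many features, uniform improvement can be combined with the asymptotic power of the covariate-assisted oracle. For Gaussian treatment–control comparisons with bounded symmetric effects of unknown distribution, we give explicit James–Stein $p$-values. With at least three features, they raise the power of the Benjamini–Hochberg procedure at every baseline vector without changing its false discovery rate.

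*Keywords*: Admissibility; Auxiliary statistic; Compound decision theory; False discovery rate; Stein's paradox

## 1. Introduction

In a comparative experiment on $m$ features, each feature has a baseline level that is of no interest in itself. The usual analysis removes it by forming a contrast $T_i$ between the two groups, and all later decisions depend only on $T_1,\ldots,T_m$ or their $p$-values. Among such procedures, thresholding the local false discovery rate is optimal for control of the marginal false discovery rate (Sun and Cai, 2007).

Cai, Sun and Wang (2019) showed that this reduction can waste information. Their covariate-assisted ranking and screening (CARS) method pairs $T_i$ with a weighted sum $S_i$ of the two group means, and it can gain much power when the baselines are sparse. They argued that the auxiliary statistic can do no harm, and they drew analogies with the James–Stein estimator and with the ancillarity paradox of Brown (1990). In their reply to the discussion they added that the loss of information matters little when there are few features.

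Their guarantee, however, concerns an oracle that knows the joint distribution of the pair, and hence how the baselines are distributed. Their data-driven results are asymptotic. Stein's theorem says something stronger. It improves on the usual estimator at every parameter value, with no relation assumed between the coordinates, and it does so exactly from dimension 3. This raises the following question. If the baselines are arbitrary unknown constants, can the auxiliary statistics still improve on the best contrast-based procedure at every baseline vector, and how many features does this take?

This paper answers the question for independent features with random effects.

(a) When the distribution of the effects is known, a uniform improvement exists if and only if $m\ge m^*$, where $m^*$ is given by a moment formula (theorem 1). In the Gaussian model of Cai *et al.* with bounded or normal effects, $m^*\in\{3,4,5\}$, and all three values occur. With five features in that model, every non-trivial contrast-based procedure is inadmissible.

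(b) A second formula tells when the improvement can also hold at every configuration of true and false hypotheses (theorem 2).

(c) For large $m$, a single procedure can improve at every baseline vector and asymptotically attain the power of the CARS oracle. It uses the distribution of the effects but nothing about the baselines (theorem 3).

(d) For Gaussian treatment–control comparisons with bounded symmetric effects, the distribution of the effects need not be known. An explicit change of the $p$-values improves the Benjamini–Hochberg (BH) procedure whenever $m\ge3$ (theorem 4).

Section 2 sets up the problem and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2. Auxiliary statistics with arbitrary baselines

### 2.1. Two constructions of the pair

For feature $i$ we observe $X_{i1},\ldots,X_{in_x}$ and $Y_{i1},\ldots,Y_{in_y}$. Let $n=n_x+n_y$, and let $\theta_i$ indicate that the two population means differ.

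*Model I (unknown baselines).* This is model (2.1) of Cai *et al.* (2019), with no sparsity imposed on the baseline:
$$X_{ij}=\beta_{0i}+\mu^*_{xi}+\epsilon_{xij},\qquad Y_{ij}=\beta_{0i}+\mu^*_{yi}+\epsilon_{yij}.$$
The errors are centred normal with known variances $\sigma_x^2$ and $\sigma_y^2$. The effect $\mu^*_{xi}$ is 0 with probability $1-\pi_x$ and otherwise has density $g_x$, and similarly for $\mu^*_{yi}$. All these variables are independent. We assume that $\pi_x,\pi_y\in[0,1)$ are not both 0, and that $g_x$ and $g_y$ either both have bounded support or are both normal.

Put $v_x=\sigma_x^2/n_x$, $v_y=\sigma_y^2/n_y$, $v=v_x+v_y$ and $\kappa=\sqrt{v_y/v_x}$. The CARS pair is
$$T_i=\frac{\bar X_i-\bar Y_i}{\sqrt v}=\Delta_i+Z_{1i},\qquad S_i=\frac{\kappa\bar X_i+\bar Y_i/\kappa}{\sqrt v}=\beta_i+\eta_i+Z_{2i}.\tag{2.1}$$
Here $\Delta_i=(\mu^*_{xi}-\mu^*_{yi})/\sqrt v$, $\eta_i=(\kappa\mu^*_{xi}+\mu^*_{yi}/\kappa)/\sqrt v$, $\beta_i$ is a fixed multiple of $\beta_{0i}$, and the $Z$s are independent standard normal. The pair is sufficient.

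*Model II (unknown variances).* The observations on feature $i$ are independent normal with means $\mu_{xi},\mu_{yi}$ and a common unknown variance $\sigma_i^2$, and $n\ge3$. The standardized effects $\Delta_i=\sqrt{n_xn_y/n}\,(\mu_{xi}-\mu_{yi})/\sigma_i$ are independent and identically distributed (IID), bounded and symmetric, with $0<\mathbb P(\Delta_i=0)<1$. Let $W_i$ be the total sum of squares about the pooled mean, and put
$$T_i=\sqrt{n_xn_y/n}\,(\bar X_i-\bar Y_i)/\sqrt{W_i},\qquad S_i=\tfrac12\log W_i,\qquad \beta_i=\log\sigma_i .$$
Then $T_i$ is an increasing function of Student's statistic. The total variance was suggested as an auxiliary statistic by Goeman and Solari in the discussion of Cai *et al.* (2019). In this model we consider only procedures based on the pairs, which amounts to requiring location invariance.

### 2.2. A bivariate location model

Both models have the following form. The triples $(\theta_i,T_i,\xi_i)$ are IID, and we observe
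$$T_i\quad\text{and}\quad S_i=\beta_i+\xi_i,\qquad i=1,\ldots,m,\tag{2.2}$$
where $\beta\in\mathbb R^m$ is fixed and unknown, and $T_i$ takes values in an open interval. Let $\pi_0=1-\pi_1=\mathbb P(\theta_i=0)\in(0,1)$.

Given $\theta_i=0$, $T_i$ has density $f_0$, and $\xi_i$ is independent of $T_i$ with law $Q_0$. This is the conditional independence on which CARS rests. Given $\theta_i=1$, $T_i$ has density $f_1$, and $\xi_i$ has conditional law $Q^t$ given $T_i=t$. The laws $Q_0$ and $Q^t$ are absolutely continuous.

### 2.3. Problem formulation

A procedure $\delta=(\delta_1,\ldots,\delta_m)$ gives the probabilities of rejection as functions of $(T,S)$. Define
$$\mathrm{EFP}_\delta(\beta)=\mathbb E_\beta\sum_i(1-\theta_i)\delta_i,\qquad \mathrm{ETP}_\delta(\beta)=\mathbb E_\beta\sum_i\theta_i\delta_i,\qquad \mathrm{mFDR}_\delta=\frac{\mathrm{EFP}_\delta}{\mathrm{EFP}_\delta+\mathrm{ETP}_\delta}.$$
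Let $\ell=f_1/f_0$. The *univariate oracle* is
$$\delta^0_i=\mathbb I\{\ell(T_i)>\lambda\}.\tag{2.3}$$
Its characteristics do not depend on $\beta$. We denote them by $\mathrm{EFP}^0$ and $\mathrm{ETP}^0$, and we write $\alpha$ for its mFDR. It has the largest ETP among procedures based on $T$ with $\mathrm{mFDR}\le\alpha$ (Sun and Cai, 2007).

We use the following conditions.

*Condition 1.* The densities $f_0,f_1$ are positive and continuously differentiable. The equation $\ell(t)=\lambda$ has finitely many roots $t_1,\ldots,t_J$, with $J\ge1$ and $\ell'(t_j)\ne0$. Outside any neighbourhood of the roots, $|\log(\ell/\lambda)|$ is bounded away from 0.

*Condition 2.* Write $Q_j=Q^{t_j}$. For some $c_0,C_0>0$ we have $\mathbb E\exp(c_0|\xi_1|)<\infty$,
$$\int e^{c_0|x|}Q^t(dx)\le C_0\max\{\ell(t),1/\ell(t)\}\quad\text{for all }t,$$
$$\int e^{c_0|x|}\,|Q^t-Q_j|(dx)\le C_0|t-t_j|\quad\text{for }t\text{ near }t_j.$$

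*Condition 3.* For no real $\omega$ is $\mathbb E(e^{\mathrm i\omega\xi_1}\mid T_1)$ almost surely 0.

Condition 3 is needed only for theorem 3.

## 3. Oracle and data-driven improvements

### 3.1. The critical number of features

The answer depends only on the laws of the auxiliary noise at the boundary of the rejection region. Let $k$ be the lowest order at which the moments of $Q_0,Q_1,\ldots,Q_J$ are not all equal. Define $k'$ in the same way from $Q_1,\ldots,Q_J$ alone. Either may be infinite, which under condition 2 means that the laws concerned coincide. Put
$$m^*=\begin{cases}4&\text{if }k=1\text{ and }k'=\infty,\\ 2k+1&\text{otherwise.}\end{cases}\tag{3.1}$$
We write $\langle\beta\rangle=(1+|\beta|^2)^{1/2}$.

**Theorem 1.** Consider model (2.2) under conditions 1 and 2.

(a) Let $m<m^*$. If $\mathrm{mFDR}_\delta(\beta)\le\alpha$ and $\mathrm{ETP}_\delta(\beta)\ge\mathrm{ETP}^0$ for all $\beta$, then both are equalities for all $\beta$.

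(b) Let $m\ge m^*$. There are a possibly randomized procedure $\delta$ and a constant $c>0$ such that, for all $\beta\in\mathbb R^m$,
$$\mathrm{EFP}_\delta(\beta)\le\mathrm{EFP}^0-c\langle\beta\rangle^{-m-1},\qquad \mathrm{ETP}_\delta(\beta)\ge\mathrm{ETP}^0+c\langle\beta\rangle^{-m-1}.$$
In particular, $\delta$ has a strictly smaller mFDR and strictly greater power at every $\beta$.

The procedure in part (b) depends on the law of $(\theta_1,T_1,\xi_1)$, but not on $\beta$.

**Proposition 1.** Models I and II satisfy conditions 1–3 whenever $\inf\ell<\lambda<\sup\ell$. In model I, $k\le2$, so $m^*\in\{3,4,5\}$. The values in Table 1 hold for every such $\lambda$.

**Table 1.** Critical numbers of features. The groups are called exchangeable if $v_x=v_y$, $\pi_x=\pi_y$ and $g_x=g_y$.

| Setting | $k$ | $k'$ | $m^*$ |
|---|---|---|---|
| Model I, $\pi_y=0$, effects of both signs | 1 | 1 | 3 |
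| Model I, exchangeable groups, positive effects | 1 | $\infty$ | 4 |
| Model I, exchangeable groups, symmetric effects | 2 | $\infty$ | 5 |
| Model II | 1 | $\infty$ | 4 |

**Corollary 1.** Let $m\ge5$ in model I or $m\ge4$ in model II. Take any procedure based on $T$ alone, other than those that almost surely reject nothing or almost surely reject everything. Then some procedure based on $(T,S)$ has strictly smaller EFP and strictly larger ETP at every $\beta$.

Indeed, the Neyman–Pearson lemma gives a rule (2.3) with the same EFP and no smaller ETP, and theorem 1 applies to that rule.

*Remark 1.* Some structure on the effects is necessary. Suppose that both mean vectors in model I are treated as arbitrary constants. Take the prior under which the $\Delta_i$ keep their law and every $S_i$ has mean 0. Then $S$ is independent of $(\theta,T)$, so $\delta^0$ is the essentially unique Bayes rule for a weighted count of errors, and it is admissible for every $m$. Theorem 1 shows that random effects suffice, with no assumption on the baselines.

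### 3.2. Improvement at every configuration of the hypotheses

Theorem 1 averages over which hypotheses are false. We now treat $\theta\in\{0,1\}^m$ as a second fixed parameter, and write $\mathrm{EFP}_\delta(\beta,\theta)$ and $\mathrm{ETP}_\delta(\beta,\theta)$ for the conditional expectations. Then $\delta^0$ consists of $m$ most powerful invariant tests in $m$ unrelated problems.

**Theorem 2.** Consider model (2.2) under conditions 1 and 2.

(a) Let $m\le2k'$. A procedure whose EFP is no larger and whose ETP is no smaller than those of $\delta^0$ at every $(\beta,\theta)$ has the same EFP and ETP as $\delta^0$ everywhere.

(b) Let $m\ge2k'+1$. Some possibly randomized procedure has, for every $\beta$, strictly smaller EFP than $\delta^0$ whenever $\theta\ne(1,\ldots,1)$, and strictly larger ETP whenever $\theta\ne(0,\ldots,0)$.

Thus three features still suffice in the first row of Table 1. In the other rows no number of features gives an improvement in this stronger sense.

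### 3.3. Uniform improvement with oracle power

The gain in theorem 1 may be small. For large $m$, however, it is enough to pay for the risk of learning the baseline distribution.

Let $\mathbb P_H$ be the law of a single feature whose baseline is drawn independently from a distribution $H$. The ETP per feature of the CARS oracle that knows $H$ is
$$\Pi(H)=\sup_A\big\{\mathbb P_H(\theta=1,(T,S)\in A):\ \mathbb P_H(\theta=0,(T,S)\in A)\le\alpha\,\mathbb P_H((T,S)\in A)\big\}.\tag{3.2}$$

**Theorem 3.** Assume conditions 1–3 and $k<\infty$. For all sufficiently large $m$ there is a possibly randomized procedure $\delta$, depending only on $m$, $\lambda$ and the law of $(\theta_1,T_1,\xi_1)$, with the following properties.

(a) $\mathrm{mFDR}_\delta(\beta)<\alpha$ and $\mathrm{ETP}_\delta(\beta)>\mathrm{ETP}^0$ for every $\beta\in\mathbb R^m$.

(b) Let $m\to\infty$. If the empirical distribution of the baselines converges weakly to $H$ and $\max_i|\beta_i|=o(m)$, then $\liminf\mathrm{ETP}_\delta(\beta)/m\ge\Pi(H)$.

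Moreover, $\Pi(H)>\mathrm{ETP}^0/m$ when $H$ is the point mass at 0.

In part (b), the gain is therefore of order $m$ when all but $o(m)$ baselines are zero. By part (a), it is positive however badly sparsity fails.

### 3.4. James–Stein p-values

We now drop knowledge of the effect distribution and turn to the false discovery rate (FDR) itself. For the pair (2.1), and constants $0<\varepsilon\le1\le a$, define
$$\gamma(s)=\frac{\varepsilon s}{a^2+|s|^2},\qquad P_i^*=\min\left\{\frac{2\Phi(-T_i)}{1+\gamma_i(S)},\ \frac{2\Phi(T_i)}{1-\gamma_i(S)}\right\}.\tag{3.3}$$
Setting $\gamma=0$ gives the usual two-sided $p$-values $P_i$. The James–Stein field $\gamma$ moves part of each test's level from one tail to the other.

Call a rule that maps $p$-values to a rejection set *regular* if it has three properties:

(i) it is permutation equivariant;

(ii) lowering a $p$-value never removes a rejection;

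(iii) when the other $p$-values are independent uniform, the probability of rejecting the first hypothesis is not a constant function of $P_1\in(0,1)$.

The BH, Holm and Bonferroni procedures are regular.

**Theorem 4.** Consider the Gaussian pair (2.1).

(a) For any fixed mean vectors, the $P_i^*$ are independent given $S$, and the null ones are uniform. In particular, BH at level $q$ has FDR exactly $qm_0/m$ with either $P^*$ or $P$, where $m_0$ is the number of true null hypotheses.

(b) Suppose that the control group is unperturbed, so that $\eta_i=\kappa\Delta_i$. Let $m\ge3$, $B>0$ and a regular rule be given. There are $\varepsilon$ and $a$, depending only on $m$, $B$, $\kappa$ and the rule, such that the rule has strictly larger ETP with $P^*$ than with $P$. This holds for every $\beta\in\mathbb R^m$, and for IID effects $\Delta_i$ from every symmetric distribution on $[-B,B]$ other than the point mass at 0.

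The bound $m\ge3$ cannot be lowered. For symmetric effects the Bonferroni rule has the form (2.3), so theorem 1(a) excludes such an improvement when $m\le2$.

## 4. Connections with existing work

### 4.1. Testing with auxiliary information

Internal auxiliary statistics were also used by Liu (2014) and Xia *et al.* (2020). Finite-sample FDR control with a learned use of covariates is provided by Lei and Fithian (2018) and Ignatiadis and Huber (2021). Sharing information about variances is the basis of moderated $t$-tests (Smyth, 2004; Ignatiadis and Roquain, 2026). These works address validity, or power under a model for the covariates or nuisance parameters. We know of no earlier result that beats the optimal contrast-based procedure at every nuisance vector for finite $m$.

Cohen and Sackrowitz (2005) proved that the step-up procedure is inadmissible for a vector risk. That result concerns how one procedure uses the test statistics. Corollary 1 concerns the reduction to those statistics.

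Dividing a two-sided level unequally between the tails by means of independent information is an established idea (Pratt, 1963; Habiger and Peña, 2014; Hoff, 2022), and theorem 4(a) is its usual validity argument. What is new is that the James–Stein division raises total power at every baseline vector.

### 4.2. Admissibility and dimension

Lehmann and Stein (1953) proved admissibility of best invariant tests with one translation parameter. The closest precedent for our results is Portnoy and Stein (1971), who gave an example of an inadmissible best invariant test with a translation parameter of dimension at least 3. Our theorems concern simultaneous tests in standard two-sample models, and they give a necessary and sufficient condition.

Berger (1976) and Brown (1979) showed, in estimation problems with nuisance locations, that admissibility can depend on moment structure. The number 5 arises in loss estimation (Johnstone, 1988), and 4 is familiar from shrinkage towards the grand mean. Here 4 arises because two error criteria must be improved together, which uses up one direction.

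Our admissibility proofs use the method of Blyth (1951). The inadmissibility proofs use the duality behind Stein (1955), followed by a Fourier integral test resembling the transience criterion of Chung and Fuchs (1951). The link between admissibility and recurrence is due to Brown (1971).

## 5. Discussion

Several questions remain open.

(a) *Can the effect distribution be unknown in general?* Theorems 1–3 take it as known. Theorem 4 removes this assumption only for bounded symmetric effects and an unperturbed control group.

(b) *How large can the uniform gain be for moderate $m$?* Theorems 1(b) and 2(b) are existence results. We have not optimized the constants in theorem 4 or quantified how large $m$ must be in theorem 3.

(c) *What happens under dependence?* All our proofs use independence between features.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. Except in Section A.5, they may depend on $m$. A hat denotes the Fourier transform, $\phi$ is the standard normal density in the relevant dimension, and $(p*_iQ)(s)=\int p(s-xe_i)\,Q(dx)$.

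### A.1. Bounds on the Bayes regret

Fix $i$. Let $T_{-i}$ denote the other primary statistics, and let $\xi_{-i}$ be $\xi$ with its $i$th entry replaced by 0. The pair $(T_{-i},\xi_{-i})$ is independent of feature $i$. We let its law range over a finite family indexed by $\tau$. For theorem 1 the family has one member. For theorem 2 it consists of the conditional laws given $\theta_{-i}=\tau$. In both cases the laws of $T_{-i}$ are linearly independent, because $f_0\ne f_1$.

The changes in the size and the power of test $i$ are
$$x_i(\beta,\tau)=\mathbb E_{\beta,\tau}(\delta_i-\delta_i^0\mid\theta_i=0),\qquad y_i(\beta,\tau)=\mathbb E_{\beta,\tau}(\delta_i-\delta_i^0\mid\theta_i=1).$$
They are continuous in $\beta$, since translation is continuous in $L_1$. For finite measures $\mu_{0\tau},\mu_{1\tau}$ on $\mathbb R^m$, define
$$r_i=\sup_{\delta_i}\sum_\tau\left\{\int y_i(\beta,\tau)\,d\mu_{1\tau}-\lambda\int x_i(\beta,\tau)\,d\mu_{0\tau}\right\}.\tag{A.1}$$
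If the measures have densities $p_{0\tau},p_{1\tau}$, put
$$D_\tau(t,s)=f_1(t)(p_{1\tau}*_iQ^t)(s)-\lambda f_0(t)(p_{0\tau}*_iQ_0)(s).$$
The substitution $s=\beta+\xi_ie_i$ shows that the sum in (A.1) equals
$$\sum_\tau\mathbb E_\tau\iint\{\delta_i(t,T_{-i};s+\xi_{-i})-\delta_i^0(t)\}\,D_\tau(t,s)\,dt\,ds.\tag{A.2}$$
Suppose instead that $\delta_i$ is applied to $S+Z$, where $Z$ is an independent standard normal vector. Then (A.2) holds for arbitrary finite measures, with $p_{l\tau}$ replaced by $u_{l\tau}=\mu_{l\tau}*\phi$.

Put $q_j=\hat Q_j/\hat Q_0$, which is analytic near 0. Below, $\mathbb B$ is a sufficiently small fixed ball about the origin of $\mathbb R^m$. In particular $1/2\le|q_j(\omega_i)|\le2$ on $\mathbb B$.

**Lemma 1.** If all $u_{l\tau}$ are bounded by $\Gamma>0$, then
$$r_i\ge\frac c\Gamma\sum_{\tau,j}\int_{\mathbb B}|q_j(\omega_i)\hat u_{1\tau}(\omega)-\hat u_{0\tau}(\omega)|^2\,d\omega,$$
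where $c$ does not depend on the measures.

*Proof.* By linear independence there are bounded functions $w_\tau(T_{-i})$ with $\mathbb E_{\tau'}w_\tau=\mathbb I(\tau=\tau')$. Move the boundary point $t_j$ so as to enlarge the rejection region by the signed length
$$\sum_\tau w_\tau(T_{-i})\,v_{j\tau}(S+Z),$$
where the functions $v_{j\tau}$ are uniformly small. Conditions 1 and 2 give $|D_\tau(t,s)-D_\tau(t_j,s)|\le C\Gamma|t-t_j|$ near $t_j$. Hence (A.2) is at least
$$\sum_{j,\tau}\int\big(v_{j\tau}A_{j\tau}-C\Gamma v_{j\tau}^2\big)\,ds,\qquad A_{j\tau}(s)=\sum_{\tau'}\mathbb E_{\tau'}\{w_\tau D_{\tau'}(t_j,s-\xi_{-i})\}.$$
Each $A_{j\tau}$ is integrable and bounded by $C\Gamma$. We may therefore take $v_{j\tau}=cA_{j\tau}/\Gamma$ with $c$ small, which gives $r_i\ge(c/\Gamma)\sum_{j,\tau}\|A_{j\tau}\|_2^2$.

Since $f_1(t_j)=\lambda f_0(t_j)$,
$$\hat A_{j\tau}(\omega)=f_1(t_j)\hat Q_0(\omega_i)\sum_{\tau'}\mathbb E_{\tau'}\big(w_\tau e^{\mathrm i\omega\cdot\xi_{-i}}\big)\{q_j(\omega_i)\hat u_{1\tau'}-\hat u_{0\tau'}\}.$$
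The matrix of expectations is continuous in $\omega$ and equals the identity at 0, so it has a bounded inverse on $\mathbb B$. Plancherel's theorem completes the proof. ∎

**Lemma 2.** Let $\sigma\ge0$ satisfy $\int_{\mathbb B}\sigma^{-1}<\infty$. For every finite non-negative measure $\mu$, with $u=\mu*\phi$,
$$\int\langle\beta\rangle^{-m-1}d\mu\le C\sup u,\qquad(\sup u)^2\le C\int_{\mathbb B}\sigma|\hat u|^2 .$$

*Proof.* The function $\rho=\langle\cdot\rangle^{-m-1}$ is integrable and satisfies $\rho\le C\rho*\phi$. Hence $\int\rho\,d\mu\le C\int\rho u\le C\sup u$.

Let $K$ be a symmetric probability density with $\hat K$ supported in $\mathbb B$, for example a product of Fejér kernels. Then
$$(K*\phi)(s)=\phi(s)\int K(y)\cosh(s\cdot y)\,e^{-|y|^2/2}\,dy\ge c\phi(s).$$
Therefore $cu\le K*u\le\int_{\mathbb B}|\hat u|$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** There is an $\varepsilon_0>0$ with the following property. Suppose that the measures have positive densities such that each $\log p_{l\tau}$ is $\varepsilon_0$-Lipschitz and $|\log(p_{1\tau}/p_{0\tau})|\le\varepsilon_0$. Then
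$$r_i\le C\sum_{\tau,j}\int\frac{(p_{1\tau}*_iQ_j-p_{0\tau}*_iQ_0)^2}{p_{0\tau}}\,ds .$$

*Proof.* Treat each $\tau$ separately and drop it from the notation. Its contribution to (A.2) is at most the integral of $|D|$ over the set where $D$ and $\ell-\lambda$ have opposite signs.

Write $a_t=p_1*_iQ^t$ and $b=p_0*_iQ_0$. By condition 2 and Jensen's inequality,
$$|\log(b/p_0)|\le C\varepsilon_0,\qquad|\log(a_t/b)|\le C\varepsilon_0\{1+|\log\ell(t)|\}.$$
Outside fixed small neighbourhoods of the roots, $|\log(\ell/\lambda)|\ge c(1+|\log\ell|)$. So the signs agree there when $\varepsilon_0$ is small.

Near $t_j$, condition 2 gives
$$|a_t-a_{t_j}|\le p_1\int(e^{\varepsilon_0|x|}-1)\,|Q^t-Q_j|(dx)\le C\varepsilon_0|t-t_j|\,b.$$
With $d_j=a_{t_j}/b-1$ we have
$$\frac D{f_0b}=(\ell-\lambda)+\ell\,\frac{a_t-a_{t_j}}b+\ell d_j .$$
Since $\ell'(t_j)\ne0$, the middle term is at most $|\ell-\lambda|/2$ in absolute value when $\varepsilon_0$ is small. Opposite signs therefore force $|t-t_j|\le C|d_j|$ and $|D|\le Cb|d_j|$. Integrating over $t$ and $s$ gives the bound $C\int bd_j^2$, as required. ∎

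**Lemma 4.** Let $d\le2r$ be positive integers. There are smooth positive integrable functions $g_n$ on $\mathbb R^d$, and functions $h_n\ge0$, with the following properties.

(i) $g_n\to1$ pointwise, and the Lipschitz constant of $\log g_n$ tends to 0.

(ii) Every partial derivative of order $r$ satisfies $|\partial^rg_n(s+y)|\le C\langle y\rangle^Cg_n(s)h_n(s)$.

(iii) $\int g_nh_n^2\to0$.

*Proof.* For $0<b\le1\le R$ put
$$g(s)=\langle s\rangle^{-b}\langle s/R\rangle^{-d-1},\qquad h(s)=\langle s\rangle^{-r}\left(b+\frac{\langle s\rangle}{R+|s|}\right).$$
Derivatives of $\log g$ of order $l\ge1$ are $O\{b\langle s\rangle^{-l}+(R+|s|)^{-l}\}$. Hence $|\partial^rg|\le Cgh$. Translation by $y$ changes each factor of $gh$ by at most a factor $C\langle y\rangle^C$, uniformly in $b$ and $R$. This gives (ii). Next,
$$\int gh^2\le2b^2\int\langle s\rangle^{-b-2r}ds+2\int\langle s\rangle^{-b-2r}\left(\frac{\langle s\rangle}{R+|s|}\right)^2ds.$$
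The first term is $O(b)$ because $d\le2r$. For fixed $b$, the second tends to 0 as $R\to\infty$, by dominated convergence. Take $b=1/n$ and $R\ge n$ sufficiently large. ∎

### A.2. Proof of theorem 1

#### A.2.1. Proof of part (a)

Let $\zeta=\lambda\,\mathbb P(\delta_1^0=1\mid\theta_1=0)/\mathbb P(\delta_1^0=1\mid\theta_1=1)$. Then $\zeta<1$. The assumptions on $\delta$ say that
$$Y=\sum_iy_i\ge0,\qquad W=\zeta Y-\lambda\sum_ix_i\ge0 .$$
For any prior densities $p_0,p_1$, definition (A.1) gives
$$\int Y(p_1-\zeta p_0)+\int Wp_0\le\sum_ir_i .\tag{A.3}$$
We shall find a sequence of priors for which $\sum r_i\to0$, $p_1\ge\zeta^{1/2}p_0$, and $p_0$ has a positive pointwise limit. Fatou's lemma and continuity then give $Y=W=0$ everywhere, which is the claim.

First let $m\le2k$. Choose a finite $r\le k$ with $m\le2r$, and take $p_0=p_1=g_n$ from lemma 4 with $d=m$. The laws $Q_j$ and $Q_0$ have the same moments below order $r$. Taylor's theorem therefore gives
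$$|g_n*_iQ_j-g_n*_iQ_0|\le Cg_nh_n .$$
Lemma 3 yields $r_i\to0$.

The remaining case is $m=3$ with $Q_1=\cdots=Q_J$. Take $g_n$ with $d=2$ and $r=1$. Let $f(z)=e^{-\varepsilon|z|}$, write $\bar\beta=\beta_1+\beta_2+\beta_3$, and put
$$p_0(\beta)=(f*Q_1)(\bar\beta)\,g_n(\beta_1,\beta_2),\qquad p_1(\beta)=(f*Q_0)(\bar\beta)\,g_n(\beta_1,\beta_2).$$
The logarithms of $f*Q_0$ and $f*Q_1$ are $\varepsilon$-Lipschitz and lie within $C\varepsilon$ of $\log f$. For a fixed small $\varepsilon$, we thus have $p_1\ge\zeta^{1/2}p_0$, and lemma 3 applies for large $n$. By lemma 4(ii), both $p_1*_iQ_1$ and $p_0*_iQ_0$ equal
$$(f*Q_0*Q_1)(\bar\beta)\,g_n+O\{f(\bar\beta)g_nh_n\}.$$
Hence $r_i\le C\int f\int g_nh_n^2\to0$. ∎

#### A.2.2. Proof of part (b)

We seek a procedure that satisfies all the inequalities
$$\sum_iy_i(\beta)\ge c\langle\beta\rangle^{-m-1},\qquad-\lambda\sum_ix_i(\beta)\ge c\langle\beta\rangle^{-m-1},\qquad\beta\in\mathbb R^m.\tag{A.4}$$
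The set of procedures is convex and weak-star compact in $L_\infty$, and each left-hand side is affine and weak-star continuous. If (A.4) had no solution, some finite subsystem would have none. The separating hyperplane theorem would then give a non-negative combination of those inequalities that no procedure satisfies. It is therefore enough to prove
$$\sum_ir_i\ge c\int\langle\beta\rangle^{-m-1}d(\mu_0+\mu_1)\tag{A.5}$$
for all finitely supported measures $\mu_0,\mu_1$ that are not both zero.

Let $\Gamma=\max(\sup u_0,\sup u_1)$. If $|q|,|q'|\le2$, elimination gives
$$|q-q'|\,(|\hat u_0|+|\hat u_1|)\le3\big(|q\hat u_1-\hat u_0|+|q'\hat u_1-\hat u_0|\big).\tag{A.6}$$
Lemma 1 therefore implies
$$\sum_ir_i\ge\frac c\Gamma\int_{\mathbb B}\sigma\,(|\hat u_0|^2+|\hat u_1|^2),\qquad\sigma(\omega)=\sum_{i,i',j,j'}|q_j(\omega_i)-q_{j'}(\omega_{i'})|^2 .$$
If $\int_{\mathbb B}\sigma^{-1}<\infty$, the second inequality of lemma 2 gives $\sum r_i\ge c\Gamma$, and the first then gives (A.5). It remains to check this integral.

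For some $j$ we have $q_j(w)=1+b(\mathrm iw)^k+O(w^{k+1})$ with $b$ real and non-zero. Hence
$$\operatorname{Re}\frac{q_j(w)-1}{b\,\mathrm i^k}=z(w)^k$$
for a real analytic diffeomorphism $z$ near 0 with $z(0)=0$. Change variables to $z_i=z(\omega_i)$. On the region where $|z_1|=\max_i|z_i|=R$,
$$\sigma\ge b^2\sum_{i\ge2}(R^k-|z_i|^k)^2\ge b^2R^{2k-2}\sum_{i\ge2}(R-|z_i|)^2 .$$
For $m\ge4$, the integral of $\sigma^{-1}$ over this region is at most
$$C\int_0^1R^{2-2k}\int_{[0,R]^{m-1}}\frac{dy}{|y|^2}\,dR=C\int_0^1R^{m-2k-1}\,dR,$$
which is finite when $m>2k$. The other regions are treated in the same way.

The only case left is $m=3$, $k=1$ and $k'<\infty$. Some difference $q_j-q_{j'}$ then vanishes at 0 to order exactly $k'$, so
$$\sigma\ge c\{(\omega_2-\omega_1)^2+(\omega_3-\omega_1)^2+\omega_1^{2k'}\}.$$
Integrating $\sigma^{-1}$ over $(\omega_2,\omega_3)$ leaves $O\{1+\log(1/|\omega_1|)\}$, which is integrable. ∎

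### A.3. Proof of theorem 2

There is now one measure $\mu_{0,\theta}$ for the false positives at each $\theta\ne(1,\ldots,1)$, and one measure $\mu_{1,\theta}$ for the true positives at each $\theta\ne(0,\ldots,0)$. Regard their indices as the vertices of a graph. Whenever $\theta_i=0$, join $(0,\theta)$ to $(1,\theta+e_i)$ by an edge of direction $i$.

Integrate the gains in ETP against the $\mu_{1,\theta}$, integrate $\lambda$ times the reductions in EFP against the $\mu_{0,\theta}$, and add. The supremum of this total over procedures is $\sum_ir_i$. In (A.1), the two measures attached to $\tau=\theta_{-i}$ are those at the ends of the corresponding edge.

#### A.3.1. Proof of part (a)

Choose a finite $r\le k'$ with $m\le2r$, and take $g_n$ from lemma 4 with $d=m$. Form $p_\theta$ by convolving $g_n$ in each coordinate $l$ with $Q_1$ if $\theta_l=0$, and with $Q_0$ if $\theta_l=1$. Use $p_\theta$ as the density of both measures at $\theta$. Then $p_\theta/g_n\to1$ uniformly, and lemma 3 applies for large $n$.

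When $\theta_i=0$, the difference $p_{\theta+e_i}*_iQ_j-p_\theta*_iQ_0$ is the convolution of $g_n*_i(Q_j-Q_1)$ with a fixed probability measure that has exponential moments. It is $O(g_nh_n)$ by Taylor's theorem and lemma 4(ii). Thus $\sum r_i\to0$. All the improvements are non-negative by assumption, so Fatou's lemma and continuity show that they vanish. ∎

#### A.3.2. Proof of part (b)

Let $F(\omega)$ be the sum, over all edges and all $j$, of the quantities $|q_j(\omega_i)\hat u_{1,\theta+e_i}-\hat u_{0,\theta}|$. On $\mathbb B$, adjacent vertices $v,v'$ satisfy
$$|\hat u_v|\le2|\hat u_{v'}|+2F.$$
By (A.6) and the definition of $k'$, both ends $v$ of an edge of direction $i$ satisfy
$$|\omega_i|^{k'}|\hat u_v|\le CF.$$

For each $l=0,\ldots,m-1$, the vertices $(0,\theta)$ with $\sum\theta_i=l$ and $(1,\theta)$ with $\sum\theta_i=l+1$ form a connected component. Each component contains edges of every direction. Following paths within a component, we obtain $|\omega|^{k'}|\hat u_v|\le CF$ for every vertex $v$.

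Take $\sigma=|\omega|^{2k'}$, whose reciprocal is integrable on $\mathbb B$ because $m>2k'$. With $\Gamma=\max_v\sup u_v$, lemmas 1 and 2 give
$$\sum_ir_i\ge c\Gamma\ge c\sum_v\int\langle\beta\rangle^{-m-1}d\mu_v .$$
The separation argument of Section A.2.2 completes the proof. ∎

### A.4. Proof of proposition 1

*Model I.* Because $g_x$ and $g_y$ are densities, almost surely $\eta=0$ when $\theta=0$, and $\eta\ne0$ when $\theta=1$. The function
$$\ell(t)=\mathbb E(e^{\Delta t-\Delta^2/2}\mid\theta=1)$$
is smooth, strictly convex and unbounded. This gives condition 1 with $J\le2$.

We have $Q_0=N(0,1)$, and $Q^t$ has density $\mathbb E\{\phi(t-\Delta)\phi(x-\eta)\mid\theta=1\}/f_1(t)$. The Lipschitz bound in condition 2 follows because $\phi'$ is bounded and $\eta$ has exponential moments. For bounded effects, the exponential moments of $Q^t$ are bounded in $t$. For normal effects they are at most $Ce^{C|t|}$, whereas $\ell(t)\ge ce^{ct^2}$. So condition 2 holds.

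The product of $\mathbb E(e^{\mathrm i\omega\xi}\mid T=t)$ and the density of $T$ is $e^{-\omega^2/2}\mathbb E\{e^{\mathrm i\omega\eta}\phi(t-\Delta)\}$. This is the Gaussian convolution of a complex measure with a non-zero atom at 0, so it is not identically zero. This gives condition 3.

The law $Q_j$ is $N(0,1)$ convolved with the law of $\eta$ given $T=t_j$ and $\theta=1$. Its second moment exceeds 1, so $k\le2$.

If $\pi_y=0$, the mean of $Q_j$ is $\kappa\ell'(t_j)/\lambda$. With effects of both signs there are two roots, at which $\ell'$ has opposite signs. Hence $k=k'=1$.

For exchangeable groups, $(\Delta,\eta)$ and $(-\Delta,\eta)$ have the same law. The roots are then $\pm t_1$ and $Q_1=Q_2$. Positive effects make the mean of $Q_1$ positive, so $k=1$. For symmetric effects, $(\Delta,-\eta)$ also has the same law, so the mean is 0 and $k=2$.

*Model II.* Put $R=e^{\xi}$. Given $\Delta$, $R$ is the length of an $N(\Delta e_1,I_{n-1})$ vector, and $T$ is the cosine of its angle with $e_1$. Under the null hypothesis they are independent, with $R\sim\chi_{n-1}$ and $f_0(t)\propto(1-t^2)^{(n-4)/2}$ on $(-1,1)$. The likelihood ratio of the pair is $M(RT)$, where
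$$M(y)=\mathbb E\{e^{-\Delta^2/2}\cosh(\Delta y)\mid\theta=1\}.$$
The function $M$ is even, is bounded below by a positive constant, and has positive derivative on $(0,\infty)$. Also $M(y)+|M'(y)|\le Ce^{C|y|}$.

Thus $\ell(t)=\mathbb E\{M(Rt)\mid\theta=0\}$ and $Q^t(dx)=M(e^xt)Q_0(dx)/\ell(t)$ satisfy conditions 1 and 2 with $c_0=1$. The roots are $\pm t_1$, and $Q_1=Q_2$. This law is a strictly increasing tilt of $Q_0$, so it has a larger mean, and $k=1$. Finally, $\mathbb E(e^{\mathrm i\omega\xi}\mid T=t)$ is continuous in $t$. At $t=0$ it is a non-zero multiple of the gamma function at $(n-1+\mathrm i\omega)/2$, which gives condition 3. ∎

### A.5. Proof of theorem 3

#### A.5.1. Estimating the number of false positives

We use Wiener's theorem in the following form: a closed translation-invariant subspace of $L_1(\mathbb R)$ whose Fourier transforms have no common zero is all of $L_1(\mathbb R)$ (Rudin, 1991, chapter 9).

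For bounded $w$, let $p_w$ be the density of the signed measure $\mathbb E\{w(T_1)\mathbb I(\xi_1\in\cdot)\}$. By condition 3, the transforms $\hat p_w$ have no common zero. So for each integer $K\ge1$ there is a finite real sum $\sum_lp_{w_l}(\cdot-z_l)$ within $1/K$ in $L_1$ of the density of $\pi_0Q_0$. For a Borel set $A\subset\mathbb R^2$, put
$$\psi_A(t,s)=\sum_lw_l(t)\int\mathbb I\{(t',s+z_l)\in A\}f_0(t')\,dt' .$$
Then $|\psi_A|\le C_K$, and for every $A$ and every baseline,
$$|\mathbb E\psi_A(T_i,S_i)-\mathbb P\{\theta_i=0,(T_i,S_i)\in A\}|\le1/K.$$

Let $N(A)$ be the number of pairs in $A$, let $V(A)$ be the number of null pairs in $A$, and let $\tilde V(A)=\sum_i\psi_A(T_i,S_i)$. Let $\mathcal A_K$ consist of the unions of dyadic squares of side $2^{-K}$ in $[-K,K]^2$. Choose $K=K_m\to\infty$ so slowly that $|\mathcal A_K|\le m$ and $K(1+C_K)\le m^{1/8}$.

#### A.5.2. The procedure and proof of part (a)

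Primes denote the first $m^*$ coordinates of a vector. Let $\delta^1$ apply theorem 1(b) to the first $m^*$ features, and $\delta^0$ to the others.

Among the sets $A\in\mathcal A_K$ with $\tilde V(A)\le\alpha N(A)-3m/K$, let $\tilde A$ maximize $N(A)-\tilde V(A)$. We *switch* if such a set exists, $|S'|\le m$, and
$$N(\tilde A)-\tilde V(\tilde A)\ge\mathrm{ETP}^0+3m/K.$$
The procedure $\delta$ rejects the pairs in $\tilde A$ if we switch, and follows $\delta^1$ otherwise.

Let $\mathcal G$ be the event that $|\tilde V(A)-V(A)|\le2m/K$ for all $A\in\mathcal A_K$, and that the false and true positive counts of $\delta^1$ are within $m/K$ of $\mathrm{EFP}^0$ and $\mathrm{ETP}^0$. By Hoeffding's inequality, $\mathbb P_\beta(\mathcal G^c)\le e^{-\sqrt m}$ for large $m$, uniformly in $\beta$.

In terms of the false and true positive counts FP and TP, define the losses
$$L_1=(1-\alpha)\mathrm{FP}-\alpha\mathrm{TP},\qquad L_2=-\mathrm{TP}.$$
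Under $\delta^0$ we have $\mathbb EL_1=0$, and $\mathbb EL_1<0$ implies $\mathrm{mFDR}<\alpha$.

On $\mathcal G$, a switch gives $L_1\le-m/K$ and $\mathrm{TP}\ge\mathrm{ETP}^0+m/K$. So on $\mathcal G$ it increases neither loss relative to $\delta^1$. Each expected loss of $\delta$ therefore exceeds that of $\delta^0$ by at most
$$-c\langle\beta'\rangle^{-m^*-1}+m\min\{e^{-\sqrt m},\ \mathbb P_\beta(|S'|\le m)\},\tag{A.7}$$
where $c$ does not depend on $m$.

If $|\beta'|\le2m$, the first entry of the minimum makes (A.7) negative for large $m$. If $|\beta'|>2m$, condition 2 gives $m\,\mathbb P_\beta(|S'|\le m)\le C|\beta'|e^{-c|\beta'|}$, and (A.7) is again negative for large $m$. This proves part (a).

#### A.5.3. Proof of the remaining claims

Put $\Pi^0=\mathrm{ETP}^0/m$, which does not depend on $m$. By part (a) we may assume that $\Pi(H)>\Pi^0$. Take any $b$ strictly between these two values.

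For $\lambda'$ slightly above $\lambda$, the region $\{\ell>\lambda'\}$ satisfies the constraint in (3.2) strictly. Mix it, with a small weight, with a nearly optimal region. Since the measures are non-atomic, Lyapunov's convexity theorem turns the mixture into a region. Approximating that region gives a finite union $A$ of dyadic squares which satisfies the constraint strictly and has true positive probability greater than $b$.

The probabilities attached to $A$ are bounded continuous functions of the baseline, so their averages over the features converge to their values under $H$. With probability tending to 1, $A$ is therefore feasible, a switch occurs, and
$$\mathrm{TP}(\tilde A)\ge\mathrm{TP}(A)-4m/K\ge bm.$$
This proves part (b).

Finally, let $H$ be the point mass at 0, and suppose that $\Pi(H)=\Pi^0$. Then $\delta^0$ solves (3.2). Because the constraint can be met strictly, there is a Lagrange multiplier. Hence, for some $\lambda''\ge0$, the measure $\ell(t)Q^t-\lambda''Q_0$ is non-negative for almost all $t$ with $\ell(t)>\lambda$, and non-positive for almost all $t$ with $\ell(t)<\lambda$. Letting $t\to t_j$ from both sides gives $\lambda Q_j=\lambda''Q_0$. So $Q_j=Q_0$ for every $j$, which contradicts $k<\infty$. ∎

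### A.6. Proof of theorem 4

#### A.6.1. Proof of part (a)

Note that $|\gamma|\le1/2$. Let $z_u=\Phi^{-1}(1-u)$. For fixed means, $T$ is independent of $S$. Given $S$, the $P_i^*$ are therefore independent, with distribution functions $F(u;\Delta_i,\gamma_i(S))$, where
$$F(u;\Delta,g)=\Phi(\Delta-z_{(1+g)u/2})+\Phi(-\Delta-z_{(1-g)u/2}).$$
At $\Delta=0$ this equals $u$. For independent $p$-values with uniform nulls, the FDR of BH is exactly $qm_0/m$ (Benjamini and Yekutieli, 2001). Apply this given $S$. ∎

#### A.6.2. Proof of part (b)

Let $f=\partial_uF$, and let $\mathcal R(u)$ be the rejection set of the rule. For $I\subset\{1,\ldots,m\}$, $\Delta\in[-B,B]^m$ and $|g|\le1/2$, define
$$\Psi_I(\Delta,g)=\int_{(0,1)^m}|\mathcal R(u)\cap I|\prod_if(u_i;\Delta_i,g_i)\,du .$$
Every derivative of $f$ in $(\Delta,g)$ is bounded by $C\exp(Cz_{u/4})$, which is integrable. This uses the fact that Mills's ratio and its derivatives are bounded on $[z_{3/4},\infty)$. Hence $\Psi_I$ is smooth.

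The function $\Psi_I(0,g)$ is constant in $g$, and $\Psi_I$ is unchanged when the signs of $\Delta_i$ and $g_i$ are reversed together. So $\psi_{Ii}(\Delta)=\partial_{g_i}\Psi_I(\Delta,0)$ is odd in $\Delta_i$ and even in the other coordinates.

Take $I=\{i:\Delta_i\ne0\}$ and $x=\beta+Z_2$. The vector $x$ is independent of $\Delta$. The gain in ETP is the expectation of
$$\Psi_I\{\Delta,\gamma(x+\kappa\Delta)\}-\Psi_I(\Delta,0)=\sum_i\psi_{Ii}(\Delta)\gamma_i(x+\kappa\Delta)+e_I(\Delta),\tag{A.8}$$
where $e_I$ is the second-order Taylor remainder in $g$. Fix $x$ and put $\rho=(a^2+|x|^2)^{-1}$. Derivatives of $\gamma$ of order $l\ge0$ at $x+\kappa\Delta$ are $O(\varepsilon\rho^{(l+1)/2})$, uniformly in $a\ge1$ and $\Delta\in[-B,B]^m$.

*The remainder.* For fixed $I$, $e_I$ is a quadratic form in $\gamma(x+\kappa\Delta)$ with smooth coefficients, and $e_I(0)=0$. Its second derivatives in $\Delta$ are $O(\varepsilon^2\rho)$. Therefore
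$$|e_I(\Delta)+e_I(-\Delta)|\le C\varepsilon^2\rho|\Delta|^2 .$$

*The linear term.* Expand $\gamma_i$ about $x$ and average over the signs of the $\Delta_j$, which leaves $I$ unchanged. By the parity of $\psi_{Ii}$, the result is
$$\kappa\sum_i\Delta_i\psi_{Ii}(\Delta)\,\partial_i\gamma_i(x)+O(\varepsilon\rho|\Delta|^2/a).$$
By permutation equivariance, $\Lambda=\mathbb E\{\Delta_i\psi_{Ii}(\Delta)\}$ does not depend on $i$. The expectation of (A.8) given $x$ is thus at least
$$\kappa\Lambda\operatorname{div}\gamma(x)-C\varepsilon\rho\,(\varepsilon+1/a)\,\mathbb E\Delta_1^2 .\tag{A.9}$$

*A lower bound on $\Lambda$.* Fix $\Delta$ with $\Delta_1\ne0$. Let $h(u)$ be the expectation of $|\mathcal R\cap I|$ when the first $p$-value is $u$ and the others are the usual $p$-values. It is non-increasing. Integration by parts gives
$$\Delta_1\psi_{I1}(\Delta)=\int_{(0,1)}u\,e^{-\Delta_1^2/2}\Delta_1\sinh(\Delta_1z_{u/2})\,\{-dh(u)\}.$$
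Let $h_0(u)$ be the probability of rejecting the first hypothesis when its $p$-value is $u$ and the others are uniform. Every rejection indicator is non-increasing in $u$, and each usual $p$-value has density at least $e^{-B^2/2}$. Hence $-dh\ge e^{-(m-1)B^2/2}(-dh_0)$, and
$$\Lambda\ge e^{-mB^2/2}\,\mathbb E\Delta_1^2\int_{(0,1)}u\,z_{u/2}\,\{-dh_0(u)\}=c\,\mathbb E\Delta_1^2 .$$
Here $c>0$ by regularity.

Finally, $\operatorname{div}\gamma(x)\ge\varepsilon(m-2)\rho$. So (A.9) is at least
$$\varepsilon\rho\,\{c\kappa(m-2)-C(\varepsilon+1/a)\}\,\mathbb E\Delta_1^2 .$$
Neither $c$ nor $C$ depends on $x$ or on the distribution of the effects. For $m\ge3$ the expression is positive once $\varepsilon$ is small and $a$ is large. ∎
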